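# A Short Proof of the Rate of Convergence of the Orthogonal Super Greedy Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu and Temlyakov proved that, for an incoherent dictionary, the Orthogonal Super Greedy Algorithm (OSGA) attains the error guarantee of the Orthogonal Greedy Algorithm (OGA), up to a constant, while selecting $s$ elements per projection. We give a short self-contained proof of this theorem. We replace each group of selected elements by its signed average and arrive at a telescoping inequality. The same lines cover the weak version of the algorithm, apply to every $s$, and lower the constant from $40.5$ to $4.5$.

## 1 Introduction

This paper concerns greedy algorithms that take several elements of a dictionary at a time. Liu and Temlyakov [6] introduced OSGA, which takes $s$ elements before each orthogonal projection. Their main theorem applies when $s$ is small compared with the reciprocal of the coherence. It says that on the closed convex hull of the symmetrized dictionary, $m$ iterations of OSGA guarantee an error of the same order as $ms$ iterations of OGA. The same authors adapted their proof to another super greedy algorithm in [7], and Fang, Lin and Xu [4] extended the theorem to elements outside the convex hull. The results of [6] on exact recovery in compressed sensing are independent of this theorem and are not discussed here.

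Our aim is a simpler proof. It uses only the definitions and the minimality of the orthogonal projection. In Section 2 we state the known results and our version of the theorem. In Section 3 we give the proof, compare it with the earlier one, and show that the order of the bound for OSGA is sharp.

## 2 Weak Orthogonal Super Greedy Algorithm

Throughout, $H$ is a real Hilbert space and $\mathcal D\subset H$ is a dictionary, that is, a set of unit vectors with dense span. Its coherence is
$$M:=\sup\{|\langle g,g'\rangle| : g,g'\in\mathcal D,\ g\ne g'\}.$$
For $E\subset\mathcal D$ we write $A_1(E)$ for the closed convex hull of $\{0\}\cup\{\pm g: g\in E\}$. Fix $s\in\mathbb N$ and $t\in(0,1]$. The algorithm of [6] is as follows.

**WOSGA$(s,t)$.** Put $f_0:=f$. For $m=1,2,\dots$ perform two steps.

(1) Select a set $S_m$ of $s$ distinct elements of $\mathcal D$ such that
$$|\langle f_{m-1},\varphi\rangle|\ge t\,|\langle f_{m-1},g\rangle|\qquad\text{for all }\varphi\in S_m,\ g\in\mathcal D\setminus S_m .$$

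(2) Put $H_m:=\operatorname{span}(S_1\cup\dots\cup S_m)$ and $f_m:=f-P_{H_m}f$, where $P_{H_m}$ is the orthogonal projection. Equivalently, $f_m$ is the shortest vector in $f+H_m$.

The case $t=1$ is OSGA$(s)$. As in [6], the selections in step (1) are assumed to exist, and all upper bounds hold for any admissible selections. For $s=1$ one obtains the Weak Orthogonal Greedy Algorithm, for which $\|f_m\|^2\le(1+mt^2)^{-1}$ on $A_1(\mathcal D)$ (see [8]). The next statement combines Theorems 2.2 and 3.1 of [6].

**Theorem 2.1 (Liu and Temlyakov).** *If $Ms\le 1/2$ and $f\in A_1(\mathcal D)$, then the residuals of WOSGA$(s,t)$ satisfy*
$$\|f_m\|^2\le \frac{A(t)}{sm},\qquad A(t):=\frac{81(1+t)^2}{8t^4},\qquad m=1,2,\dots .$$
*In particular, $\|f_m\|^2\le 40.5\,(sm)^{-1}$ for OSGA$(s)$.*

We prove it in the following stronger form.

**Theorem 2.2.** *For every dictionary, every $s\in\mathbb N$, $t\in(0,1]$ and $f\in A_1(\mathcal D)$, the residuals of WOSGA$(s,t)$ satisfy*
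$$\|f_m\|^2\le\frac{2+5Ms}{t^2\,sm},\qquad m=1,2,\dots . \tag{2.1}$$

If $Ms\le1/2$, the numerator in (2.1) is at most $4.5$. On the other hand, $A(t)\ge 40.5\,t^{-2}$ because $1+t\ge 2t$. Hence Theorem 2.2 contains Theorem 2.1, with a constant at least nine times smaller and with $t^{-2}$ in place of $t^{-4}$.

Two later results are close to Theorem 2.1. For $t=1$ and $(s-1)M\le 1/2$, Theorem 3.1 of [4] bounds the error for arbitrary $f\in H$, and on $A_1(\mathcal D)$ it gives $13.5\,(sm)^{-1}$. In that range $Ms\le 1$, so (2.1) gives $7\,(sm)^{-1}$. Theorem 2.2 of [7] has a short proof, but it treats a thresholding algorithm and counts only the elements that pass the threshold. There may be fewer than $s$ of these at an iteration, so it does not give Theorem 2.1.

## 3 Rate of convergence

**Proof of Theorem 2.2.** Consider the signed averages
$$\psi_k:=\frac1s\sum_{\varphi\in S_k}\pm\varphi\ \in A_1(S_k),$$
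where each sign is chosen so that $\langle f_{k-1},\pm\varphi\rangle\ge0$. For every $k\ge1$ and $E\subset\mathcal D$ we have
$$t\,|\langle f_{k-1},h\rangle|\le\langle f_{k-1},\psi_k\rangle,\qquad h\in A_1(\mathcal D\setminus S_k), \tag{3.1}$$
$$|\langle h,\psi_k\rangle|\le 1/s+M,\qquad h\in A_1(\mathcal D), \tag{3.2}$$
$$|\langle h,h'\rangle|\le M,\qquad h\in A_1(E),\ h'\in A_1(\mathcal D\setminus E). \tag{3.3}$$
By convexity and continuity it suffices to check these when $h$ and $h'$ are dictionary elements. Then (3.1) is step (1) averaged over $S_k$, (3.2) holds because $h$ equals at most one element of $S_k$, and (3.3) is the definition of $M$.

Fix $m\ge1$ and let $E:=S_1\cup\dots\cup S_m$. The set $A_1(E)+A_1(\mathcal D\setminus E)$ is convex and contains $\pm\mathcal D$. It is closed because $A_1(E)$ is compact. It therefore contains $f$:
$$f=u+v,\qquad u\in A_1(E)\subset H_m,\qquad v\in A_1(\mathcal D\setminus E).$$
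Using (3.1) with $k=1$ and (3.3), and then (3.2), we get
$$t\|v\|^2=t\langle f,v\rangle-t\langle u,v\rangle\le\langle f,\psi_1\rangle+M\le 1/s+2M. \tag{3.4}$$

Put $e:=v-\psi_m/t$. By (3.1) with $k=m$ we have $\langle f_{m-1},e\rangle\le0$. By (3.2)–(3.4) and $t\le1$,
$$t^2\|e\|^2=t^2\|v\|^2-2t\langle v,\psi_m\rangle+\|\psi_m\|^2\le (1/s+2M)+2M+(1/s+M)=2/s+5M .$$
Both $f_{m-1}$ and $e=f-u-\psi_m/t$ lie in $f+H_m$, and hence so does $((m-1)f_{m-1}+e)/m$. Since $f_m$ is the shortest vector there,
$$m^2\|f_m\|^2\le\|(m-1)f_{m-1}+e\|^2\le(m-1)^2\|f_{m-1}\|^2+\frac{2/s+5M}{t^2}. \tag{3.5}$$
This holds for every $m\ge1$. Summation gives $m^2\|f_m\|^2\le m\,(2/s+5M)\,t^{-2}$, which is (2.1). $\square$

We now compare this argument with the proof in [6], whose scheme is repeated in [7]. (Our comparison with [4] is limited to the statements, given in Section 2.) That proof has four stages.

1. It passes to a series with decreasing coefficients and shows that all terms above a threshold are selected at the first iteration.
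2. It cuts the remaining series into blocks of length $s$ and sums their $\ell_2$ norms.
3. It compares the selected group with the best $s$-element subspace, using the two-sided Gram matrix estimate of [3]. The case $t<1$ needs an additional exchange argument.
4. It derives a quadratic recursion, estimates its initial term separately, and applies a lemma on sequences from [2].

Here the first stage is replaced by the single line (3.4), and the other three disappear. We never expand $f$ in a series, so no approximation argument is needed to reach the closure in the definition of $A_1(\mathcal D)$.

Two ideas are borrowed. The observation that the first iteration leaves a remainder of norm $O(s^{-1/2})$ is due to Liu and Temlyakov [6]. The averaging step (3.5) is the classical one for relaxed greedy algorithms (Jones [5], DeVore and Temlyakov [2]), and it also occurs in Blackwell's approachability theorem [1]. To our knowledge, the new points are the comparison vector $e$ built from the signed average, and the derivation (3.4).

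We finish with an example, which the proof does not use. It shows that for $t=1$ the bound (2.1) has the right order in $s$, $m$ and $M$ simultaneously.

**Proposition 3.1.** *Let $s\ge2$, $m\ge1$ and $0\le M<1$. There are a dictionary of coherence $M$, an element $f\in A_1(\mathcal D)$ and a realization of OSGA$(s)$ such that*
$$\|f_m\|^2\ge\frac{2+5Ms}{28\,sm}.$$

*Proof.* Split $\mathbb R^{2ms}$ into $2m$ mutually orthogonal subspaces of dimension $s$. In each one choose a basis of unit vectors with pairwise inner products $M$. This is possible because the corresponding Gram matrix is positive definite. Let $\mathcal D$ be the union of these bases and let $y_j$ be the average of the $j$th basis. For every $g$ in that basis,
$$\langle y_j,g\rangle=\|y_j\|^2=\kappa,\qquad \kappa:=M+(1-M)/s\ge\max(M,1/s).$$

Take $f:=(y_1+\dots+y_{2m})/(2m)$. If $f_{k-1}=(y_k+\dots+y_{2m})/(2m)$, then the $k$th basis is an admissible choice of $S_k$, and the projection removes exactly the term with $y_k$. With these choices $\|f_m\|^2=\kappa/(4m)$. Since $2/s+5M\le7\kappa$, the claim follows. $\square$

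In particular, the rate $O((sm)^{-1})$ holds uniformly over dictionaries of coherence $M$ only when $Ms$ stays bounded.
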